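# Reducing a zero-inflated count is harder than increasing it: sharp regret bounds for Thompson sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile health intervention may seek to increase a count, such as screen views, or to reduce one, such as drinks consumed. Zero-inflated regression describes both outcomes, and a change of sign turns a bandit algorithm for one goal into an algorithm for the other. We show that the two goals are nevertheless not equally hard. Let $d$ be the number of features, $T$ the horizon, and $S$ a bound on the slopes of the zero component. For increasing a zero-inflated Poisson or negative binomial count, the minimax regret is of order $d\sqrt T$ after an initial period. For reducing it, the minimax regret is $\min\{T,d\sqrt{\Lambda T}\}$ for all $d$, $S$ and $T$, where $\Lambda$ is given explicitly by a Bessel function. Both statements hold up to logarithmic factors when the number of interventions is unrestricted. The factor $\sqrt\Lambda$ is of order $S^{(d-2)/4}$ in fixed dimension and $e^S$ in high dimension. The Bayesian regret of Thompson sampling meets both rates under every prior. The gap arises because structural zeros are latent: disclosing any fixed fraction of them restores the leading term $d\sqrt T$.

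## 1. Introduction

Mobile health (mHealth) studies often record their proximal outcome as a count with many zeros. A standard model for such data is zero-inflated regression (Lambert, 1992). With a probability given by a logistic model, the outcome is a *structural* zero. Otherwise it is drawn from a Poisson or negative binomial distribution, which may also return zero.

Liu et al. (2023) combined the zero-inflated Poisson (ZIP) and zero-inflated negative binomial (ZINB) models with Thompson sampling (TS; Thompson, 1933) to personalize interventions online. They state regret bounds of order $\tilde O(d\sqrt T)$ for coefficients of at most unit length, with inverse curvature constants as multiplicative factors. Their algorithms maximize the count, whereas many counts of clinical interest should be minimized. In linear and logistic bandits, the two goals are equivalent by symmetry. We ask whether they are also equally hard for zero-inflated counts. To our knowledge, this question has not been considered.

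The answer depends on the curvature of the logistic function, which has a substantial literature. The bounds of Filippi et al. (2010) are proportional to an inverse curvature $\kappa$ that is exponential in the coefficient norm. For logistic bandits, Faury et al. (2020) moved $\kappa$ into a lower-order term; see also Abeille et al. (2021) and Lee et al. (2024). Dong et al. (2019) showed that steep logistic models can hide a good action for a long time. Bakhtiari et al. (2025) proved that the eluder dimension of such models is at least $\exp\{c\min(S,d)\}$, up to a constant factor. Rajaraman et al. (2023) bounded the initial search cost for a known nonlinear link, with Gaussian noise and the unit ball as action set. Wei et al. (2023) studied zero-inflated bandits in which the indicator of the zero state can be read from the outcome. None of these works determines the cost of a *latent* logistic component.

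In this work, we determine that cost and show that it enters the leading term of the regret in only one direction. Let $n=d-1$, let $U$ be uniform on the unit sphere of $\mathbb R^n$, and define

$$
\Lambda=\frac{1}{\mathbb E\,e^{2S(U_1-1)}}=\frac{S^{n/2-1}e^{2S}}{\Gamma(n/2)\,I_{n/2-1}(2S)},\tag{1}
$$

where $I$ is the modified Bessel function of the first kind. Changing the goal from increasing to reducing multiplies the leading term of the minimax regret by $\sqrt\Lambda$, up to logarithmic factors. The main tool is a geometric inequality, which shows that the uniform distribution on a sphere is essentially the hardest one for TS to explore.

Section 2 gives a motivating example, and Section 3 sets up the problem. Section 4 presents the algorithm and the geometric inequality. Section 5 states the regret bounds, and Section 6 discusses their scope. All proofs are in the Supplement.

## 2. Motivating Example: Screen Views and Drinks

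The Drink Less app studied by Liu et al. (2023) sends notifications to increase screen views, with the ultimate aim of reducing alcohol consumption. Suppose that an app of this kind chooses from a large library of messages described by feature vectors. The following informal comparison explains the results.

If the outcome is the number of drinks, a structural zero represents a decision to abstain, and it is desirable. One message may raise its probability from almost nothing to $\varepsilon$. The logistic function is nearly exponential in this range, so dissimilar messages reveal little about the good one, and the app has to search. Days without a drink also occur by chance. Testing each candidate therefore takes about $\varepsilon^{-2}$ days, although $\varepsilon^{-1}$ would suffice if the decision were visible.

If the outcome is the number of screen views, a structural zero represents an unreachable user, and it is undesirable. A good message can still be hidden, by being the only one that reaches the user. Its success then produces positive counts, which chance zeros cannot mask.

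## 3. Preliminaries

### 3.1 Notations and Problem Setup

At each time $t=1,\dots,T$, where $T\ge2$, the algorithm observes a context $X_t$, selects one of $K\ge2$ interventions $A_t$, and observes a count $Y_t$. Contexts may be generated by any rule that uses past observations and independent randomness. The history before time $t$ is $D_t$.

The feature vector contains an intercept, so that $\phi(a,X_t)=(1,x_{t,a})\in\mathbb R^d$ with $x_{t,a}\in\mathbb R^n$ and $n=d-1\ge1$. We write $x_t=x_{t,A_t}$.

### 3.2 Zero-inflated Count Models

The parameter is $\eta=(\beta,\gamma,\alpha)$, with true value $\eta^*$. For $\phi=(1,x)$, let

$$
\mu_\eta(x)=\exp(\phi^\top\beta),\qquad p_\eta(x)=\operatorname{sigmoid}(\phi^\top\gamma),\qquad q_\eta(x)=1-p_\eta(x).
$$

A latent indicator $Z_t$ equals one with probability $p_{\eta^*}(x_t)$, in which case $Y_t=0$. Otherwise $Y_t$ has mass function

$$
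f(y)=\frac{\mu^y}{y!}\,(1+\alpha\mu)^{-y-1/\alpha}\prod_{j=0}^{y-1}(1+j\alpha),
$$

evaluated at $\mu=\mu_{\eta^*}(x_t)$ and the true $\alpha$. Positive values of $\alpha$ give the ZINB model, and the limit $\alpha=0$ gives the ZIP model. The expected outcome is $h_\eta(x)=q_\eta(x)\mu_\eta(x)$.

To isolate the role of the latent indicator, we allow $Z_t$ to be *disclosed* along with $Y_t$, independently at each time with probability $\nu\in[0,1]$. For example, the app might occasionally ask a follow-up question. The usual models have $\nu=0$.

## 4. The TS Strategy in Both Directions

Let $\xi=+1$ when the goal is to increase the count, and $\xi=-1$ when it is to reduce it. Algorithm 1 is the TS-Count strategy of Liu et al. (2023), with this sign included and with all parameters drawn jointly.

> **Algorithm 1: TS for ZIP or ZINB outcomes**
>
> **Input:** prior $Q_0(\eta)$ and direction $\xi$.
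>
> For $t=1,\dots,T$:
> 1. Observe $X_t$, and draw $\tilde\eta_t$ from the posterior given $D_t$.
> 2. Deliver $A_t=\arg\max_a \xi\,h_{\tilde\eta_t}(x_{t,a})$, breaking ties by a fixed rule.
> 3. Record $Y_t$, together with $Z_t$ if it is disclosed.

### 4.1 A Geometric Inequality for Exploration

Suppose that one posterior draw has slope vector $g'$ in its zero component and selects $x'$, while an independent draw selects $x$. The structural-zero probability that the first draw predicts at $x$ is at least $\min\{1,e^{g'^\top(x-x')}\}$ times the one it predicts at $x'$. This factor measures how well the choice of one draw tests the promise of another.

**Proposition 4.1.** *Let $(x,g)$ be any random pair of vectors in $\mathbb R^n$ with $\|x\|\le1$ and $\|g\|\le S$, where $x$ takes at most $K\le\infty$ values. If $(x',g')$ is an independent copy, then*

$$
\mathbb E\min\{1,e^{2g'^\top(x-x')}\}\ge 1/\bar N,\qquad\text{where }\ \bar N=\min\{K,\;70\Lambda\log^2(e\Lambda)\}.
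$$

When $x$ is uniform on the sphere and $g=Sx$, the left side equals $1/\Lambda$. The proposition is therefore sharp up to the factor $70\log^2(e\Lambda)$, simultaneously in $n$ and $S$. Its proof is in Section S4.1.

### 4.2 Performance Metrics

**Definition 4.1 (Frequentist and Bayesian Regret).** The frequentist regret in direction $\xi$ is

$$
\mathcal R(T,\eta^*)=\mathbb E\Big[\sum_{t=1}^T\big\{\max_a\xi h_{\eta^*}(x_{t,a})-\xi h_{\eta^*}(x_t)\big\}\,\Big|\,\eta^*\Big].
$$

The Bayesian regret $\mathcal R_{\rm Bayes}(T)$ is its average over $\eta^*\sim Q_0$.

## 5. Regret Analysis

All parameters, including those in the support of the prior, satisfy the following assumptions.

**Assumption 1.** We have $\|x_{t,a}\|\le1$ and $\|\beta\|\le1$. Moreover, $\gamma=(\gamma_0,\gamma_1)$ with $\gamma_0\in\mathbb R$ and $\|\gamma_1\|\le S$, where $S\ge1$.

**Assumption 2.** The dispersion satisfies $0\le\alpha\le\alpha_{\max}$.

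The intercept $\gamma_0$ is unrestricted, so the overall amount of zero-inflation may be arbitrarily small or large. Counts need not be bounded, and no curvature condition is imposed. We write

$$
L=\log(eST),\qquad N=\min\{K,\Lambda\},\qquad W=\min\{e^{4S},(1+4S)^n\}.
$$

The positive constants $C$ and $c$ depend only on $\alpha_{\max}$ and may change from line to line. We first bound the Bayesian regret.

**Theorem 5.1.** *Let $\xi=+1$. For every prior and context rule, Algorithm 1 satisfies*

$$
\mathcal R_{\rm Bayes}(T)\le CL^2d\sqrt T+CL^4d^2W.
$$

*If $\xi=-1$ and $\nu>0$, the same bound holds with $W/\nu$ in place of $W$.*

The slope bound enters the leading term only through a logarithm. The proof is in Section S1.1.

**Theorem 5.2.** *Let $\xi=-1$. For every prior, context rule and $\nu\ge0$, Algorithm 1 satisfies*

$$
\mathcal R_{\rm Bayes}(T)\le CL^3d\sqrt{NT}.
$$

The proof is in Section S1.2. The same rates can be achieved at every fixed parameter.

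**Theorem 5.3.** *An optimistic likelihood-based algorithm satisfies the bounds of Theorem 5.1, and a version of Feel-Good TS (Zhang, 2022) satisfies the bound of Theorem 5.2, with $\mathcal R(T,\eta^*)$ in place of $\mathcal R_{\rm Bayes}(T)$, for every $\eta^*$ and context rule.*

Section S2 defines and analyzes both algorithms. The next theorem, proved in Section S3, shows that the factor $\sqrt N$ is unavoidable.

**Theorem 5.4.** *Fix $d,S,T,K,\nu$ and a known dispersion $\alpha$. In each case below, there are time-invariant feature vectors and a prior under which every algorithm satisfies the stated bound.*

*(a) If $\xi=-1$, then $\mathcal R_{\rm Bayes}(T)\ge c\min\{T,\sqrt{NT},\sqrt N/\nu\}$, where the last entry is omitted if $\nu=0$.*

*(b) If $\xi=-1$, $\nu=0$ and $K\ge\max\{\Lambda,2^n\}$, then $\mathcal R_{\rm Bayes}(T)\ge c\min\{T,L^{-3}d\sqrt{\Lambda T}\}$.*

*(c) If $\xi=+1$, $\nu=0$ and $K\ge2^n$, then $\mathcal R_{\rm Bayes}(T)\ge c\min\{T,d\sqrt T\}$.*

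The regret is always at most $CT$, so the four theorems give the following answer to our question.

**Corollary 5.5.** *Let $\nu=0$ and $K\ge\max\{\Lambda,2^n\}$. Up to constants and fixed powers of $L$, the minimax frequentist regret and the worst-case Bayesian regret of Algorithm 1 both equal*

$$
\begin{cases}
d\sqrt T & \text{for increasing the count, when } T\ge d^2W^2,\\[2pt]
\min\{T,\;d\sqrt{\Lambda T}\} & \text{for reducing the count, for every } T.
\end{cases}
$$

**Remark 5.1.** For fixed $n$, the large-argument expansion of the Bessel function gives $\Lambda\sim2\sqrt\pi\,S^{(n-1)/2}/\Gamma(n/2)$ as $S\to\infty$. For general $n$, we have $1\le\mathbb Ee^{\lambda U_1}\le e^{\lambda^2/(2n)}$, and $\Lambda$ increases with $S$. Hence

$$
e^{2S-2S^2/n}\le\Lambda\le e^{2S},\qquad \log\Lambda\ge\tfrac12\min\{2S,n\}.\tag{2}
$$

The separation is not absorbed by the logarithms. At $T=\lceil d^2W^2\rceil$, the ratio of the two regrets is $S^{(d-2)/4}$ up to powers of $\log S$ when $d$ is fixed. It is $e^S$ up to powers of $S$ when $n=\lceil S^2\rceil$.

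**Remark 5.2.** With two options, as in the Drink Less trial, we have $N\le2$. Reducing the count then has regret $\tilde O(d\sqrt T)$, with only logarithmic dependence on $S$. The penalty arises with rich sets of interventions.

## 6. Discussion

The direction of optimization changes the statistical difficulty of a zero-inflated bandit. When the count is to be reduced, the curvature of the zero component multiplies the leading term of the regret, and (1) identifies the multiplier. In fixed dimension it is polynomial in $S$, whereas the usual constant $\kappa$ is exponential in $S$ for a bounded intercept and infinite for an unrestricted one.

The results also bear on study design. Finding out the cause of a fraction $\nu$ of the zeros replaces the multiplier by an additive cost proportional to $1/\nu$. Theorem 5.4(a) shows that this dependence on $\nu$ is necessary.

Several limits should be noted. The lower bounds use intercepts of magnitude up to $S+\log(125T)$, so at long horizons they concern rare structural zeros. The factor $W$ is not claimed to be optimal, and neither is the power of $d$ for small $K$. Algorithm 1 samples from the exact posterior, while the algorithms of Theorem 5.3 enumerate a large finite set. It would be useful to attain the same rates efficiently, and to determine how they depend on the bound for $\beta$.

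---

# Supplement

A star denotes evaluation at $\eta^*$. We put $u_\eta=\log\mu_\eta$, so that $|u_\eta|\le\sqrt2$ and $0\le h_\eta\le5$. Let $P_{\eta,x}$ be the law of one observation at $x$, including any disclosure. Let $\mathcal L_t(\eta)$ be the log-likelihood of the observations before time $t$.

The Hellinger distance is defined by $H^2(P,Q)=1-\sum\sqrt{PQ}$. It is a metric, and $H^2$ is bounded by both the total variation distance and the Kullback–Leibler (KL) divergence. We abbreviate $H_x(\eta,\eta')=H(P_{\eta,x},P_{\eta',x})$.

We need a finite approximation of the parameter set. The partial derivatives of $\log f(y)$ in $(u,\alpha)$ are bounded by $C(1+y^2)$, and $f$ has a bounded second moment. Thus $f$ is Lipschitz in $(u,\alpha)$ for the total variation distance. Also, clipping $|\gamma_0|$ at $S+\log(CT^3)$ changes $p_\eta$ by at most $1/(CT^3)$.

A Euclidean net of mesh $cT^{-3}$ therefore gives a set $\mathcal C$ of parameters with

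$$
\zeta:=\log(|\mathcal C|T^2)\le CdL
$$

and the following property. Each $\eta^*$ has a neighbour $\eta^\circ\in\mathcal C$ such that, at every $x$, the two means differ by at most $T^{-3}$ and the two laws differ by at most $T^{-3}$ in total variation. For any algorithm, the laws of the whole history under $\eta^*$ and $\eta^\circ$ then differ by at most $T^{-2}$.

## S1. Bayesian Regret Bounds

Given $D_t$ and $X_t$, the parameters $\tilde\eta_t$ and $\eta^*$ are independent and identically distributed. As in Russo and Van Roy (2014), it follows that

$$
\mathcal R_{\rm Bayes}(T)=\mathbb E\sum_{t=1}^T\xi\{h_{\tilde\eta_t}(x_t)-h_*(x_t)\}.\tag{S1}
$$

Both proofs use the next lemma. All three lemmas of this section are proved in Section S4.

**Lemma S1.1.** *Algorithm 1 has the following properties.*

*(a) With probability at least $1-4/T$, we have $\sum_{s<t}H^2_{x_s}(\tilde\eta_t,\eta^*)\le CdL$ for all $t\le T$.*

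*(b) If $\eta'_t$ is an additional independent posterior draw at time $t$, then $\sum_t\mathbb EH^2_{x_t}(\eta'_t,\eta^*)\le CdL$.*

### S1.1 Proof of Theorem 5.1

Put $\nu'=1$ if $\xi=+1$, and $\nu'=\nu$ if $\xi=-1$.

**Lemma S1.2.** *Suppose that $\nu'>0$ and $b\ge1$. If a sequence $(x_t,\eta_t)_{t\le T}$ satisfies $\sum_{s<t}H^2_{x_s}(\eta_t,\eta^*)\le b$ for all $t$, then*

$$
\sum_t\xi\{h_{\eta_t}(x_t)-h_*(x_t)\}\le C\sqrt{bdL^3T}+CbdL^3W/\nu'.
$$

*Proof of Theorem 5.1.* On the event of Lemma S1.1(a), apply Lemma S1.2 to (S1) with $b=CdL$. The complementary event contributes at most $20$. ∎

### S1.2 Proof of Theorem 5.2

We use the decoupling approach of Zhang (2022) and Neu et al. (2022). The required inequality for the present model is the following.

**Lemma S1.3.** *Fix $\eta^*$. Let $(x,\eta)$ be any random pair in which $x$ takes at most $K$ values in the unit ball, and let $(x',\eta')$ be an independent copy. Then*

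$$
\mathbb E\{h_*(x)-h_\eta(x)\}\le C\sqrt{\bar N dL^3\,\mathbb EH_x^2(\eta',\eta^*)}+C\sqrt{\bar N}/T.
$$

*Proof of Theorem 5.2.* The bound is trivial if $N>T$. Otherwise $\bar N\le70NL^2$. Apply Lemma S1.3 to $(x_t,\tilde\eta_t)$, conditionally on $(D_t,X_t,\eta^*)$. By (S1), the Cauchy–Schwarz inequality and Lemma S1.1(b),

$$
\mathcal R_{\rm Bayes}(T)\le C\sqrt{\bar NdL^3\cdot T\cdot dL}+C\sqrt{\bar N}\le CL^3d\sqrt{NT}.\qquad∎
$$

## S2. Frequentist Regret Bounds

We prove Theorem 5.3. The regrets under $\eta^*$ and $\eta^\circ$ differ by at most $C$, so we may assume that $\eta^*=\eta^\circ\in\mathcal C$.

### S2.1 The optimistic algorithm

Let

$$
\mathcal C_t=\{\eta\in\mathcal C:\mathcal L_t(\eta)\ge\max_{\mathcal C}\mathcal L_t-2\zeta\}.
$$

Choose $(A_t,\eta_t)$ to maximize $\xi h_\eta(x_{t,a})$ over all interventions $a$ and all $\eta\in\mathcal C_t$.

Inequality (S9) in Section S4.4 holds for any algorithm with probability at least $1-T^{-2}$. On that event, $\eta^*\in\mathcal C_t$ and $\sum_{s<t}H^2_{x_s}(\eta_t,\eta^*)\le2\zeta$ for all $t$. The regret at time $t$ is then at most $\xi\{h_{\eta_t}(x_t)-h_*(x_t)\}$, and Lemma S1.2 gives the result. ∎

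### S2.2 Feel-Good TS

Let $\xi=-1$, and assume again that $N\le T$. Put $M_t(\eta)=\max_a\xi h_\eta(x_{t,a})$ and $\lambda=1/(L\sqrt{\bar NT})\le1$. In Algorithm 1, replace the posterior by the distribution on $\mathcal C$ with weights

$$
\exp\Big\{\tfrac12\mathcal L_t(\eta)+\lambda\sum_{s<t}M_s(\eta)\Big\}.
$$

The potential argument below is due to Zhang (2022). Let $G_t(\eta)=M_t(\eta)-M_t(\eta^*)$ and

$$
\Phi_t=\log\sum_{\eta\in\mathcal C}\exp\Big\{\tfrac12[\mathcal L_t(\eta)-\mathcal L_t(\eta^*)]+\lambda\sum_{s<t}G_s(\eta)\Big\}.
$$

Then $\Phi_1=\log|\mathcal C|$ and $\Phi_{T+1}\ge0$. Write $\mathbb E_t$ for expectation given $(D_t,X_t)$. Let $\eta_t'$ be an independent draw from the same weights, and put $\mathcal H_t=\mathbb E_tH^2_{x_t}(\eta'_t,\eta^*)$. Jensen's inequality and $|G_t|\le5$ give

$$
\mathbb E_t(\Phi_{t+1}-\Phi_t)\le\log\mathbb E_t\big[\{1-H^2_{x_t}(\eta'_t,\eta^*)\}e^{\lambda G_t(\eta'_t)}\big]\le-c\mathcal H_t+\lambda\mathbb E_tG_t(\tilde\eta_t)+C\lambda^2.
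$$

Summing over $t$, we obtain

$$
-\sum_t\mathbb EG_t(\tilde\eta_t)\le\frac{\log|\mathcal C|}{\lambda}+C\lambda T-\frac c\lambda\sum_t\mathbb E\mathcal H_t.
$$

The regret at time $t$ equals $-G_t(\tilde\eta_t)+\{h_*(x_t)-h_{\tilde\eta_t}(x_t)\}$. By Lemma S1.3 and the arithmetic–geometric mean inequality, the term in braces has conditional expectation at most

$$
(c/\lambda)\mathcal H_t+C\lambda\bar NdL^3+C\sqrt{\bar N}/T.
$$

Therefore

$$
\mathcal R(T,\eta^*)\le CdL/\lambda+C\lambda\bar NdL^3T+C\sqrt{\bar N}\le CL^3d\sqrt{NT}.\qquad∎
$$

## S3. Lower Bounds

Throughout this section, $\beta=0$ and all structural-zero probabilities are at most $1/2$. Feature vectors are repeated if fewer than $K$ are needed.

Let $F_p=p\delta_0+(1-p)f$ be the law of $Y_t$. For $p,p'\le1/2$, we have $F_{p'}\ge f/2$ and $f(0)\ge e^{-1}$. Hence

$$
\mathrm{KL}(F_p\|F_{p'})\le\chi^2(F_p\|F_{p'})\le2(p-p')^2\{1/f(0)-1\}\le4(p-p')^2.\tag{S2}
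$$

In parts (a) and (b), we take $\gamma=(\log\varepsilon-S,\;Sg)$, where $\varepsilon\le1$ and the unit vector $g$ is one of the available feature vectors. The odds of a structural zero at $x$ are then $\varepsilon k(x,g)$, where $k(x,g)=e^{S(g^\top x-1)}$. The regret of choosing $x$ is

$$
\frac{\varepsilon}{1+\varepsilon}-\frac{\varepsilon k(x,g)}{1+\varepsilon k(x,g)}\ge\frac\varepsilon4\{1-k(x,g)\}.\tag{S3}
$$

### S3.1 Proof of Theorem 5.4(a)

The construction hides one good intervention, as in Dong et al. (2019). We first find a set $\mathcal X$ of at most $K$ unit vectors such that, for $g$ uniform on $\mathcal X$ and every $x\in\mathcal X$,

$$
\mathbb Ek(x,g)^2\le24/N,\qquad\mathbb Ek(x,g)\le0.6.\tag{S4}
$$

If $N<24$, two antipodal points suffice.

Otherwise, draw $2K$ independent uniform points $g_1,\dots,g_{2K}$ on the sphere. By (1), each sum $\sum_jk(g_i,g_j)^2$ has expectation at most $1+2K/\Lambda$. In some realization, the average of these sums obeys the same bound, so at least $K$ of them are at most $2+4K/\Lambda$. Keeping $K$ such points gives $\mathbb Ek(x,g)^2\le6/N\le1/4$, which implies (S4).

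Let $\mathbb P$ be the joint law of $g$ and the history. Let $\mathbb Q$ be the corresponding law when outcomes are generated with $p\equiv0$. Under $\mathbb Q$, the history is independent of $g$.

By (S2), an undisclosed observation contributes at most $4\varepsilon^2k^2$ to the KL divergence. A disclosed one contributes $\log(1+\varepsilon k)\le\varepsilon k$. The chain rule and (S4) give

$$
\mathrm{KL}(\mathbb Q\|\mathbb P)\le T\big(96\varepsilon^2/N+5\nu\varepsilon/\sqrt N\big).
$$

Choose

$$
\varepsilon=\min\Big\{1,\ \frac{\sqrt{N/T}}{50},\ \frac{\sqrt N}{125\nu T}\Big\}.
$$

The divergence is then at most $0.08$, so Pinsker's inequality bounds the total variation distance by $0.2$. Hence $\mathbb E_{\mathbb P}k(x_t,g)\le0.8$ for every $t$. By (S3), $\mathcal R_{\rm Bayes}(T)\ge\varepsilon T/20$. ∎

### S3.2 Proof of Theorem 5.4(b)

Part (a) suffices if $\Lambda\ge T$ or $n\le64L^3$. In the remaining case, (2) implies $S\le L$, and therefore $n\ge64S^2L$. Like Rajaraman et al. (2023), we show that the chosen vectors remain weakly aligned with the truth.

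Let $\mathcal X=\{\pm n^{-1/2}\}^n$, let $g$ be uniform on $\mathcal X$, and put

$$
\varepsilon=\min\Big\{1,\frac{ne^S}{60S^2\sqrt T}\Big\},\qquad E=\Big\{\max_{t\le T}Sg^\top x_t>\tfrac12\Big\}.
$$

Consider a modified model in which $Sg^\top x$ is replaced by $\min\{Sg^\top x,1/2\}$. The two models agree until the first choice that causes $E$. They therefore assign the same probability to $E$.

In the modified model, flipping one coordinate of $g$ changes every structural-zero probability by at most $2\varepsilon e^{1/2-S}S/n$. The coordinates of $g$ are independent. The chain rule, convexity of the KL divergence and (S2) thus bound the mutual information by

$$
\mathrm I(g;D_{T+1})\le\sum_{i=1}^n\mathrm I(g_i;D_{T+1}\mid g_{-i})\le44\,T\varepsilon^2e^{-2S}S^2/n.
$$

Under the product of the marginal laws of $g$ and $D_{T+1}$, Hoeffding's inequality bounds the probability of $E$ by $Te^{-n/(8S^2)}\le e^{-n/(16S^2)}$. Applying the data-processing inequality to the indicator of $E$, as in Fano's inequality, we get

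$$
\mathbb P(E)\le\frac{16S^2}{n}\{\mathrm I(g;D_{T+1})+\log2\}\le\frac{704}{3600}+\frac{\log2}{4}<\frac12.
$$

Outside $E$, we have $k(x_t,g)\le e^{-1/2}$ for all $t$. By (S3), the Bayesian regret in the original model is at least $\varepsilon T/22$. The claim follows from $e^S\ge\sqrt\Lambda$ and $S\le L$. ∎

### S3.3 Proof of Theorem 5.4(c)

This is Assouad's standard argument. Use the same $\mathcal X$ and $g$, with $\gamma=(-1,-\varepsilon g)$ and $\varepsilon=\min\{1,n/(2\sqrt T)\}$. By (S2), flipping one coordinate of $g$ changes the law of the history by a KL divergence of at most $T\varepsilon^2/n^2\le1/4$. By Pinsker's inequality, each coordinate of $x_t$ differs from that of $g$ with probability at least $1/4$. Each such disagreement costs at least $c\varepsilon/n$, so the regret is at least $c\varepsilon T$. ∎

## S4. Technical Lemmas

### S4.1 Proof of Proposition 4.1

Write $\psi(t)=\min\{1,e^t\}$. The bound $1/K$ follows from $\mathbb P(x=x')\ge1/K$. For the other bound, we represent each pair by the sum of a point and a direction. This device comes from Minty (1962) and, for convex bodies, Dudley (1974).

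**Placing the sums on a few spheres.** Put $\delta=1/\log(e\Lambda)\le1$. Write $g=\|g\|v$ with $v$ a unit vector, chosen arbitrarily if $g=0$. As $\tau$ runs from $1$ to $1+\delta$, the quantity $\|x+\tau v\|^2$ increases by

$$
2\delta(1+v^\top x)+\delta^2\ge\delta^2.
$$

Let $\tau$ be the first value in this interval at which it is an integer multiple of $\delta^2$. Set $y=\tau v$ and $z=(x+y)/2$.

Since $\|x+y\|^2\le9$, the point $z$ lies on one of at most $10/\delta^2$ fixed spheres centred at the origin. Their squared radii are at most $(1+\delta/2)^2\le1+5\delta/4$.

**Symmetrizing.** Lengthening $g'$ cannot increase $\psi(2g'^\top(x-x'))$, so this quantity is at least $\psi(2Sy'^\top(x-x'))$. Moreover,

$$
y'^\top(x-x')+y^\top(x'-x)=-(x-x')^\top(y-y')\ge-\|z-z'\|^2.
$$

One of the two terms on the left is therefore at least $-\|z-z'\|^2/2$. By exchangeability,

$$
\mathbb E\psi(2g'^\top(x-x'))\ge\tfrac12\,\mathbb Ee^{-S\|z-z'\|^2}.
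$$

**Minimizing on each sphere.** Among probability measures $m$ on a sphere, the energy $\iint e^{-S\|z-z'\|^2}\,dm\,dm$ is minimized by the uniform measure $m_0$. To see this, expand the energy of $m_0+(m-m_0)$. The cross term vanishes by rotation invariance. The energy of $m-m_0$ is nonnegative because the Gaussian kernel is positive definite.

Let $V=e^{2S(U_1-1)}\le1$. For a sphere of radius $\rho$ in our family, Jensen's inequality shows that the minimum energy is

$$
\mathbb EV^{\rho^2}\ge\mathbb EV^{1+5\delta/4}\ge\Lambda^{-1-5\delta/4}\ge e^{-5/4}/\Lambda.
$$

Finally, $z$ and $z'$ lie on the same sphere with probability at least $\delta^2/10$. Combining the three steps gives the lower bound $\delta^2/(20e^{5/4}\Lambda)\ge\delta^2/(70\Lambda)$. ∎

### S4.2 What one observation reveals

**Lemma S4.1.** *Fix $x$, and write $H=H_x(\eta,\eta^*)$. Then*

$$
\sqrt{q_*}\,|u-u_*|+|\sqrt q-\sqrt{q_*}|+|p-p_*|\le CH,\qquad \sqrt\nu\,|\sqrt p-\sqrt{p_*}|\le\sqrt2H.
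$$

The count alone controls $\sqrt q$ but not $\sqrt p$. This is the source of the asymmetry between the two directions.

*Proof.* The second inequality follows by keeping only the event that $Z_t=1$ is disclosed.

For the first, put $a_y=\sqrt{qf(y)}$ for $y=1,2,3$. By data processing, $|a_y-a_y^*|\le\sqrt2H$. For $y=1,2$, the ratio $\rho_y=a_{y+1}/a_y$ is bounded and satisfies

$$
a_y^*|\rho_y-\rho_y^*|=|\rho_y(a_y^*-a_y)+a_{y+1}-a_{y+1}^*|\le CH.
$$

Also, $(y+1)\rho_y^2=\mu(1+y\alpha)/(1+\alpha\mu)$. Hence

$$
b_0:=4\rho_1^2-3\rho_2^2=\frac{\mu}{1+\alpha\mu},\qquad b_1:=3\rho_2^2-2\rho_1^2=\frac{\alpha\mu}{1+\alpha\mu}.
$$

Thus $\mu=b_0/(1-b_1)$ and $\alpha=b_1/b_0$, with denominators bounded away from zero. So $(u,\alpha)$ is a Lipschitz function of $(\rho_1,\rho_2)$. Since $a_y^*\ge c\sqrt{q_*}$, we obtain

$$
\sqrt{q_*}\,(|u-u_*|+|\alpha-\alpha_*|)\le CH.
$$

The function $\sqrt{f(1)}$ is Lipschitz in $(u,\alpha)$ and bounded away from zero. Consequently,

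$$
\sqrt{f(1)}\,|\sqrt q-\sqrt{q_*}|\le|a_1-a_1^*|+\sqrt{q_*}\,\big|\sqrt{f(1)}-\sqrt{f_*(1)}\big|\le CH.
$$

Finally, $|p-p_*|=|q-q_*|\le2|\sqrt q-\sqrt{q_*}|$. ∎

We record some consequences. Let $\pi_\eta$ be the probability of the desirable state, that is, $q_\eta$ if $\xi=+1$ and $p_\eta$ if $\xi=-1$. The function $\Delta=\operatorname{logit}\pi_\eta-\operatorname{logit}\pi_*$ is affine in $x$, with gradient of norm at most $2S$. Suppressing $(x,\eta)$, define

$$
\begin{aligned}
\ell_1&=q_*\min\{1,|u-u_*|\},\\
\ell_2&=\pi_*(1-\pi_*)\min\{1,|\Delta|\},\\
\ell_3&=\sqrt{\pi_*}\,(1-\pi_*)\min\{1,|\Delta|\}.
\end{aligned}
$$

Since $\xi(h-h_*)=e^u(\pi-\pi_*)+\xi q_*(e^u-e^{u_*})$, we have

$$
\xi(h-h_*)\le C(\pi-\pi_*)_++C\ell_1.\tag{S5}
$$

The logistic function satisfies the identity

$$
|\pi-\pi_*|=\max(\pi,\pi_*)\,\{1-\min(\pi,\pi_*)\}\,(1-e^{-|\Delta|}).
$$

Its last factor lies between $\frac12\min\{1,|\Delta|\}$ and $\min\{1,|\Delta|\}$. For any $A\ge1$, it follows that

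$$
\pi\le A\pi_*\quad\Longrightarrow\quad(\pi-\pi_*)_+\le A\ell_2.\tag{S6}
$$

The same identity and Lemma S4.1 give

$$
\ell_1\le CH,\qquad\ell_2\le2|\pi-\pi_*|\le CH,\qquad\ell_3\le4|\sqrt\pi-\sqrt{\pi_*}|\le CH/\sqrt{\nu'},\tag{S7}
$$

where the last bound is used only when $\nu'>0$.

### S4.3 Truncated linear errors

The next lemma adapts the determinant argument of Abbasi-Yadkori et al. (2011) and the eluder counting of Russo and Van Roy (2014). A similar passage from sequences to distributions appears in Foster et al. (2021).

**Lemma S4.2.** *Fix a function $\omega$ from the unit ball to $[0,1]$. For affine functions $F$ with gradient of norm at most $2S$, let $\ell(x,F)=\omega(x)\min\{1,|F(x)|\}$.*

*(a) If $b\ge1$ and $\sum_{s<t}\ell(x_s,F_t)^2\le b$ for all $t\le T$, then $\sum_t\ell(x_t,F_t)^2\le CbdL^3$.*

*(b) For any random pair $(x,F)$ and independent copy $(x',F')$,*

$$
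\mathbb E\ell(x,F)\le1/T+C\sqrt{dL^3\,\mathbb E\ell(x,F')^2}.
$$

*Proof.* Clipping the intercept of $F$ to $[-3S,3S]$ leaves $\ell$ unchanged. We may thus write $F(x)=(1,x)^\top v$ with $\|v\|\le4S$.

Divide the pairs with $\ell(x,F)>1/T$ into at most $CL^2$ classes of the form

$$
\omega(x)\in(\rho,2\rho],\qquad\min\{1,|F(x)|\}\in(\delta,2\delta],
$$

where $\rho,\delta\in[1/(2T),1/2]$ are powers of two. Within a class, $\ell(x,F)\le4\rho\delta$.

Take any sequence of pairs $(x_t,F_t)$ from one class. Call $t$ *new* if $\sum_{s<t}F_t(x_s)^2\le\delta^2$. Put $\phi_s=(1,x_s)$ and

$$
\Sigma_t=\Big(\frac{\delta}{4S}\Big)^2I+\sum_{s<t,\ s\text{ new}}\phi_s\phi_s^\top.
$$

If $t$ is new, then $v_t^\top\Sigma_tv_t\le2\delta^2$ and $|\phi_t^\top v_t|>\delta$. By Cauchy–Schwarz, $\phi_t^\top\Sigma_t^{-1}\phi_t\ge1/2$, so the determinant grows by a factor of at least $3/2$. If there are $k$ new indices, comparing the determinant with the trace gives

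$$
(3/2)^k\le(1+128S^2T^2k/d)^d.
$$

Hence $k\le k_0:=\lceil CdL\rceil$.

We claim that every sequence of $m\ge2k_0$ pairs from the class satisfies

$$
\binom m2^{-1}\sum_{s<t}\ell(x_s,F_t)^2\ge\frac{\rho^2\delta^2}{2k_0}.\tag{S8}
$$

For $m=2k_0$, at least $k_0$ indices are not new, and each contributes at least $\rho^2\delta^2$ to the sum. For larger $m$, average over all subsequences of length $2k_0$.

For (a), suppose that a class contains $m$ of the times. If $m\ge2k_0$, the sum in (S8) is at most $mb$, so $m\rho^2\delta^2\le8k_0b$. This bound also holds if $m<2k_0$. Sum over the classes, noting that the unclassified times contribute at most $1/T$.

For (b), apply (S8) to independent draws conditioned on one class, and take expectations. If class $j$ has probability $w_j$, then

$$
\sum_jw_j^2\rho_j^2\delta_j^2\le2k_0\,\mathbb E\ell(x,F')^2.
$$

Since $\mathbb E\ell(x,F)\le1/T+4\sum_jw_j\rho_j\delta_j$, Cauchy–Schwarz completes the proof. ∎

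### S4.4 Proof of Lemma S1.1

(a) Suppose first that the data are generated by $\eta^\circ\in\mathcal C$. For each $\eta\in\mathcal C$, the process

$$
\exp\Big\{\tfrac12[\mathcal L_t(\eta)-\mathcal L_t(\eta^\circ)]+\sum_{s<t}H^2_{x_s}(\eta,\eta^\circ)\Big\}
$$

is a nonnegative supermartingale, because $(1-H^2)e^{H^2}\le1$. By Ville's inequality and a union bound, with probability at least $1-T^{-2}$,

$$
\sum_{s<t}H^2_{x_s}(\eta,\eta^\circ)\le\tfrac12[\mathcal L_t(\eta^\circ)-\mathcal L_t(\eta)]+\zeta\quad\text{for all }t\le T\text{ and }\eta\in\mathcal C.\tag{S9}
$$

Under a parameter $\eta^*$ with neighbour $\eta^\circ$, this event has probability at least $1-2T^{-2}$.

Let $\hat\eta_t$ maximize $\mathcal L_t$ over $\mathcal C$. On the event (S9), the triangle inequality places $\eta^*$ in

$$
\mathcal B_t=\Big\{\eta:\sum_{s<t}H^2_{x_s}(\eta,\hat\eta_t)\le2\zeta+2\Big\}.
$$

This set is determined by $D_t$, so $\mathbb P(\tilde\eta_t\notin\mathcal B_t)=\mathbb P(\eta^*\notin\mathcal B_t)\le2T^{-2}$. A union bound over $t$ and another triangle inequality prove (a).

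(b) We use the mixture argument of Yang and Barron (1999). Let $\hat P_t$ be the predictive law of the observation at $x_t$, given $D_t$, under the uniform prior on $\mathcal C$. Under $\eta^\circ$, the chain rule gives

$$
\sum_t\mathbb EH^2(P_{\eta^\circ,x_t},\hat P_t)\le\sum_t\mathbb E\,\mathrm{KL}(P_{\eta^\circ,x_t}\|\hat P_t)\le\log|\mathcal C|.
$$

By the approximation property of $\mathcal C$, we get $\sum_t\mathbb EH^2(P_{\eta^*,x_t},\hat P_t)\le CdL$ under every $\eta^*$, and hence under the prior. Given $(D_t,x_t)$, the parameters $\eta_t'$ and $\eta^*$ have the same law. The same bound therefore holds for $\eta_t'$, and the triangle inequality proves (b). ∎

### S4.5 Proof of Lemma S1.2

Partition the unit ball into $m$ cells of diameter at most $r$, and put $\theta=e^{Sr}$. We may take either $r=2$ and $m=1$, or $r=1/S$ and $m\le(1+4S)^n$. For one of these choices, $\theta^2+m\theta\le CW$. The logarithm of the sigmoid is 1-Lipschitz, so each $\pi_\eta$ varies by a factor of at most $\theta$ within a cell.

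At time $t$, evaluate $\pi$, $\pi_*$ and the $\ell_i$ at $(x_t,\eta_t)$. By (S7) and Lemma S4.2(a),

$$
\sum_t(\ell_1^2+\ell_2^2)\le CbdL^3,\qquad\sum_t\ell_3^2\le CbdL^3/\nu'.
$$

In particular, $\sum_t(\ell_1+\ell_2)\le C\sqrt{bdL^3T}$. By (S5), it remains to sum $(\pi-\pi_*)_+$, which we do in three cases.

**Times with $\pi\le3\pi_*$.** By (S6), these contribute at most $3\sum_t\ell_2$.

**Times with $3\pi_*<\pi\le4\theta^2\pi_*$.** Here $\Delta>1$ and $\pi_*<1/3$. Thus $\ell_3^2\ge4\pi_*/9$, and so $\pi\le9\theta^2\ell_3^2$. These times contribute at most $C\theta^2bdL^3/\nu'$.

**Times with $\pi>4\theta^2\pi_*$.** Every $x$ in the cell of $x_t$ satisfies $\pi_{\eta_t}(x)\ge\pi/\theta$ and $\pi_*(x)\le\pi/(4\theta)$. By (S7), $H_x^2(\eta_t,\eta^*)\ge c\nu'\pi/\theta$ throughout that cell. If time $t$ is the $j$th visit to the cell, the hypothesis of the lemma and $\pi\le1$ give $\pi\le C\theta b/(\nu'j)$. These times contribute at most $Cm\theta bL/\nu'$.

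Adding the three contributions proves the lemma. ∎

### S4.6 Proof of Lemma S1.3

Here $\xi=-1$ and $\pi=p$. Put $\mathcal H=\mathbb EH_x^2(\eta',\eta^*)$ and $A=4\sqrt{\bar N}$. By (S7) and Lemma S4.2(b),

$$
\mathbb E(\ell_1+A\ell_2)\le C\sqrt{\bar NdL^3\mathcal H}+C\sqrt{\bar N}/T.
$$

By (S5) and (S6), it remains to bound the contribution of $p_\eta(x)$ from the pairs with $p_\eta(x)>\max\{Ap_*(x),1/T\}$. Divide these pairs into at most $CL$ classes according to $p_\eta(x)\in(a_j,2a_j]$, where the $a_j$ are powers of two. Let $w_j$ be the probability of class $j$.

Condition on both $(x,\eta)$ and $(x',\eta')$ belonging to class $j$. They remain independent and identically distributed, and

$$
p_*(x)\le\frac{2a_j}{A}=\frac{a_j}{2\sqrt{\bar N}},\qquad p_{\eta'}(x)\ge a_j\min\{1,e^{\gamma_1'^\top(x-x')}\}.
$$

By Proposition 4.1, the conditional root mean square of $p_{\eta'}(x)$ is at least $a_j/\sqrt{\bar N}$. By the triangle inequality, that of $p_{\eta'}(x)-p_*(x)$ is at least $a_j/(2\sqrt{\bar N})$. Summing over the classes and using Lemma S4.1,

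$$
\sum_jw_j^2a_j^2\le4\bar N\,\mathbb E\{p_{\eta'}(x)-p_*(x)\}^2\le C\bar N\mathcal H.
$$

The remaining contribution is thus at most $2\sum_jw_ja_j\le C\sqrt{L\bar N\mathcal H}$, which proves the lemma. ∎
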